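# Unsafeguarded Dual-Inertial Bregman Methods Are Stable Only for Quadratic Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual-inertial (DI) Bregman methods apply Nesterov's extrapolation in mirror coordinates. Their known guarantees require a safeguard, a condition on the trajectory, or extra structure in the objective. We ask for which kernels none of these is needed. Among supercoercive $C^3$ Legendre kernels in dimension at least two, only the quadratic ones qualify. For every other kernel, including the entropy, the proximal point and mirror descent versions of DI can both fail to converge in value from arbitrarily small initial energy. From initial energy $\varepsilon^2$, the accelerated bound lasts $\exp(\Theta(1/\varepsilon))$ iterations in the worst case. Raising the damping parameter above three removes this local instability, uniformly over convex objectives. It does not restore global convergence: for every momentum sequence in $(0,1]$ tending to one, there is a polyhedral objective on which the proximal method enters a nonoptimal cycle from an open set of starting points.

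## 1 Introduction

We consider the convex problem
$$\min_{x\in\operatorname{dom}\omega}F(x)=f(x)+h(x),$$
where $\omega$ is a Legendre kernel on $\mathbb R^n$ and $f$ is smooth relative to $\omega$. Put $H=\omega^*$ and $u_k=\nabla\omega(x_k)$. Starting from $u_0=u_1$, Chen's *dual-inertial* scheme [6] iterates
$$
\begin{aligned}
v_k&=u_k+\beta_k(u_k-u_{k-1}),\qquad w_k=\nabla H(v_k),\\
x_{k+1}&=\arg\min_x\{\langle\nabla f(w_k),x\rangle+h(x)+\lambda^{-1}D_\omega(x,w_k)\}.
\end{aligned}\tag{1}
$$
It is called DI-BPPA when $f=0$ and DI-BMD when $h=0$. For a quadratic kernel and the standard momentum sequence, it is FISTA [4].

Chen proves accelerated rates for (1) when a directional third derivative of $H$ stays bounded along the trajectory. He also designs two safeguards that give convergence without this hypothesis. In his experiments, however, the unsafeguarded method works well, and no example shows that a safeguard is needed. This raises a basic question: *for which kernels does (1) converge on every convex problem, at least when started near a solution?*

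### 1.1 Background and Related Work

Without momentum, relative smoothness gives the rate $O(1/N)$ [3, 12]. Dragomir et al. [8] show that this is optimal for a worst-case kernel, and Aguirre and Ostrovskii [1] prove an $\Omega(1/N)$ bound for the entropy. Their instances grow with the horizon and do not show that any method fails to converge. Accelerated bounds hold under scaling or compatibility conditions [10, 17]. Yamashita et al. [18] obtain $O(N^{-2})$ at interior minimizers of suitable kernels, using primal interpolation and an acceptance test.

For (1) itself, Chen proves $O(N^{-2})$ for DI-BPPA on quadratic objectives with an interior minimizer [6, Example 1]. He also proves local stability under quadratic growth, below an energy threshold that depends on the objective [6, Theorem B.1].

Ochoa et al. [13] show that Nesterov's differential equation can be unstable for linear non-conservative fields. Our mechanism is different. For smooth $F$, the Jacobian of $\nabla F\circ\nabla H$ has real nonnegative spectrum, and the instability we find is nonlinear.

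We use several earlier ideas. The weighted position in Section 4 is the Hamiltonian variable of Diakonikolas and Jordan [7]. The critical role of $|x|$ for Nesterov's equation [14] appears in Apidopoulos et al. [2]. Our model system unfolds the gravitational wedge billiard of Lehtihet and Miller [11], whose hyperbolicity was studied by Wojtkowski [16]. We verify the properties we need directly. The shooting argument is Ważewski's [15], the extra dissipation at larger damping is used as in Chambolle and Dossal [5], and the construction of cycles by interpolation follows the approach of Goujaud et al. [9] to the heavy-ball method.

### 1.2 Contributions and Organization

Table 1 lists the results.

**Table 1.** Unsafeguarded DI for a fixed non-quadratic kernel, $n\ge2$. Here $E_1$ is the initial energy (4).

| Momentum | Start | Result | Ref. |
|---|---|---|---|
| Standard | $E_1\le\varepsilon^2$ | Gap $O(\varepsilon^2/N^2)$ for $N\le e^{c/\varepsilon}$ | Thm. 3.1(1) |
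| Standard | $E_1\le\varepsilon^2$ | This bound can fail by $N=e^{C_0/\varepsilon}$ | Thm. 4.1(2) |
| Standard | Arbitrarily small $E_1$ | The gap need not tend to zero | Thm. 4.1(1) |
| $\frac{k-1}{k+\alpha-1}$, $\alpha>3$ | $\sqrt{E_1}\le c\,\frac{\alpha-3}{\alpha-1}$ | Gap $O(N^{-2})$ for all $N$ | Thm. 3.1(2) |
| Any $\beta_k\to1$ in $(0,1]$ | An open set | DI-BPPA can cycle | Thm. 5.1 |

The main contributions are the following.

1. We characterize the $C^3$ kernels for which DI needs no safeguard. For each non-quadratic kernel, DI-BPPA fails on a maximum of three affine functions, and DI-BMD fails on a smoothing of it.
2. We determine the worst-case lifespan of the accelerated bound up to the constant in the exponent. Larger damping makes this lifespan infinite, with no growth condition on the objective.
3. We construct cycles that are reached in finitely many steps, for every momentum sequence in $(0,1]$ tending to one.

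Section 2 fixes notation, and Section 3 proves the small-energy bounds. Section 4 proves instability for the standard weights, and Section 5 constructs the cycles. Section 6 concludes. Two planar computations are deferred to the appendices.

## 2 Preliminaries

### 2.1 Assumptions and the Dual Recursion

Write $C=\operatorname{int}(\operatorname{dom}\omega)$. Fix $x^*\in C$ and put $u^*=\nabla\omega(x^*)$.

**Assumption 1.** The kernel $\omega$ is proper, closed, Legendre and supercoercive. Its conjugate $H$ is $C^3$ near $u^*$, and $\nabla^2H(u^*)\succ0$.

Thus $\nabla H:\mathbb R^n\to C$ is the inverse of $\nabla\omega$. The divergence $D_\omega(x,y)=\omega(x)-\omega(y)-\langle\nabla\omega(y),x-y\rangle$ equals $D_H(\nabla\omega(y),\nabla\omega(x))$ on $C\times C$.

**Assumption 2.** The functions $F=f+h$ and $h$ are proper, closed and convex. On $C$, the function $f$ is differentiable, and $f$ and $L\omega-f$ are convex, where $\lambda L\le1$. The point $x^*\in\operatorname{dom}F$ minimizes $F$ over $\operatorname{dom}\omega$.

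Replacing $F$ by $\lambda F$, we take $\lambda=1$. The point $x_{k+1}$ lies in $C$, depends continuously on $v_k$, and is uniquely determined by
$$u_{k+1}=v_k-g_{k+1},\qquad g_{k+1}\in\nabla f(w_k)+\partial h(x_{k+1});\tag{2}$$
see [6, Lemma 2.3].

Except in Section 5, we take $\beta_k=(t_k-1)/t_{k+1}$ with $t_1=1$. The *standard weights* satisfy $t_{k+1}^2-t_{k+1}=t_k^2$, so that $t_k\ge(k+1)/2$. For $\alpha>3$, the *$\alpha$-weights* are $t_k=1+(k-1)/(\alpha-1)$.

Put $s_k=u_{k-1}+t_k(u_k-u_{k-1})$ and $\theta_k=1/t_{k+1}$. Then
$$v_k=(1-\theta_k)u_k+\theta_ks_k,\qquad u_{k+1}=(1-\theta_k)u_k+\theta_ks_{k+1},\qquad s_{k+1}=s_k-t_{k+1}g_{k+1}.\tag{3}$$
As in [6], the energy is
$$E_k=t_k^2\bigl(F(x_k)-F(x^*)\bigr)+D_H(s_k,u^*).\tag{4}$$

### 2.2 Reduction to a Dual Plane

The negative results use one more assumption.

**Assumption 3.** We have $n\ge2$ and $\nabla^3H(u^*)\ne0$.

For the orthant entropy, $H(u)=\sum_ie^{u_i}$, so this holds at every interior point when $n\ge2$.

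**Lemma 2.1.** *Under Assumptions 1 and 3, there is an injective linear map $J:\mathbb R^2\to\mathbb R^n$ with the following properties. The function*
$$\widehat H(u)=D_H(u^*+Ju,u^*)$$
*satisfies $\nabla\widehat H(0)=0$ and $\nabla^2\widehat H(0)=I$. The tensor $T=\nabla^3\widehat H(0)$ satisfies*
$$\Delta(\ell):=T_{222}-3\ell^2T_{112}>0\tag{5}$$
*for values of $\ell$ arbitrarily close to $1$.*

*Proof.* Choose the columns of $J$ orthonormal for $\nabla^2H(u^*)$, with the cubic form nonzero on the second column. Then $\Delta$ is a nonzero polynomial. Changing the sign of that column changes the sign of $\Delta$. ∎

With $\Pi(x)=J^\top(x-x^*)$, we have $\Pi(\nabla H(u^*+Ju))=\nabla\widehat H(u)$. Suppose the objective has the form $\widehat F\circ\Pi$ and $u_1\in u^*+J\mathbb R^2$. Then the dual iterates stay in this plane, and their coordinates satisfy (2) for $\widehat H$ and $\widehat F$.

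## 3 Small-Energy Bounds

The constants in the next result do not depend on the objective. Part (1) bootstraps the cubic drift that also underlies [6, Theorem 4.5].

**Theorem 3.1 (Uniform local bounds).** *Under Assumption 1, there is $c>0$, depending only on $\omega$ and $x^*$, with the following property. Let $F$ satisfy Assumption 2, and let $E_1\le\varepsilon^2$ with $0<\varepsilon\le c$.*

1. *For the standard weights, $E_N\le3\varepsilon^2$ whenever $N\le e^{c/\varepsilon}$.*
2. *For the $\alpha$-weights, if $\varepsilon\le c(\alpha-3)/(\alpha-1)$, then $E_N\le3\varepsilon^2$ for all $N$.*

*In the stated ranges, $F(x_N)-F(x^*)\le3\varepsilon^2/t_N^2$.*

*Proof.* Put $V=D_H(\cdot,u^*)$ and
$$\phi_j=F(x_j)-F(x^*),\quad V_j=V(u_j),\quad b_j=u_j-u_{j-1},\quad K_j=D_H(u_j,u_{j-1}).$$
For $x\in C$, convexity and relative smoothness give
$$F(x_{j+1})-F(x)\le\langle g_{j+1},x_{j+1}-x\rangle+D_\omega(x_{j+1},w_j).$$
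By the three-point identity, this is
$$F(x_{j+1})+D_\omega(x,x_{j+1})\le F(x)+D_\omega(x,w_j).\tag{6}$$

Assume inductively that $E_j\le3\varepsilon^2$ for $j\le k$. The convex set $\{V\le3\varepsilon^2\}$ has diameter $O(\varepsilon)$ and contains $s_1,\dots,s_k$. By (3) it contains $u_j$ and $v_j$ for $j\le k$. By (6) with $x=x^*$, it also contains $u_{k+1}$. In particular, $t_j\|b_j\|=O(\varepsilon)$ for $j\le k$.

Taylor's formula gives $D_H(v_j,u_j)=\beta_j^2K_j+O(\|b_j\|^3)$ and $D_H(u_{j-1},u_j)=K_j+O(\|b_j\|^3)$. Also,
$$V(v_j)=V_j+\beta_j\bigl(V_j-V_{j-1}+D_H(u_{j-1},u_j)\bigr)+D_H(v_j,u_j).$$
Hence (6), with $x=x_j$ and with $x=x^*$, yields
$$\phi_{j+1}+K_{j+1}\le\phi_j+\beta_j^2K_j+O(\|b_j\|^3),\tag{7}$$
$$\phi_{j+1}+V_{j+1}-V_j\le\beta_j(V_j-V_{j-1})+(\beta_j+\beta_j^2)K_j+O(\|b_j\|^3).\tag{8}$$

Define
$$\Psi_j=t_j^2\phi_j+t_j(t_j-1)K_j+t_j(V_j-V_{j-1})+V_{j-1},$$
so that $\Psi_1=E_1$. Multiply (7) by $t_{j+1}(t_{j+1}-1)$ and (8) by $t_{j+1}$, and add. Since $t_{j+1}^2\|b_j\|^3=O(\varepsilon t_jK_j)$, we get
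$$\Psi_{j+1}\le\Psi_j-(t_j^2-t_{j+1}^2+t_{j+1})\phi_j+O(\varepsilon t_jK_j).\tag{9}$$

For the standard weights the bracket vanishes, and $t_jK_j=O(\varepsilon^2/j)$. Thus $\Psi_{k+1}\le\varepsilon^2+O(\varepsilon^3\log(k+1))$. This is at most $2\varepsilon^2$ when $k+1\le e^{c/\varepsilon}$ and $c$ is small.

For the $\alpha$-weights the bracket is at least $\vartheta t_{j+1}$, where $\vartheta=(\alpha-3)/(\alpha-1)$. Put $W_j=t_j^2(\phi_j+K_j)$. Multiplying (7) by $t_{j+1}^2$ gives
$$W_{j+1}\le W_j+t_{j+1}\phi_j-t_jK_j+O(\varepsilon t_jK_j).$$
Together with (9), this shows that $\Psi_j+\vartheta W_j$ does not increase when $\varepsilon\le c\vartheta$. So again $\Psi_{k+1}\le2\varepsilon^2$.

Finally, put $d=s_{k+1}-u_k=t_{k+1}b_{k+1}$. Then
$$\Psi_{k+1}=t_{k+1}^2\phi_{k+1}+V_k+\langle\nabla V(u_k),d\rangle+t_{k+1}^2K_{k+1}.$$
The last term equals $\frac12\nabla^2H(u^*)[d,d]+O(\varepsilon\|d\|^2)$, and $\nabla V(u_k)=O(\varepsilon)$. Hence $\|d\|=O(\varepsilon)$. Expanding $V(u_k+d)$ now gives $E_{k+1}=\Psi_{k+1}+O(\varepsilon^3)\le3\varepsilon^2$. ∎

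## 4 Instability under the Standard Weights

We now show that the horizon in Theorem 3.1(1) has the right order, and that convergence itself can fail.

**Theorem 4.1 (Small-energy instability).** *Let Assumptions 1 and 3 hold, and consider DI-BPPA or DI-BMD with the standard weights. There are $c,C_0>0$ such that, for every sufficiently small $\varepsilon>0$, some objective satisfying Assumption 2 has both of the following properties.*

1. *From some starting point with $E_1\le\varepsilon^2$,*
$$\liminf_{k\to\infty}\bigl(F(x_k)-F(x^*)\bigr)>0.$$
2. *From some starting point with $E_1\le\varepsilon^2$, there is $N\le e^{C_0/\varepsilon}$ with*
$$\|x_N-x^*\|\ge c,\qquad t_N^2\bigl(F(x_N)-F(x^*)\bigr)\ge c/\varepsilon.$$

*For DI-BPPA the objective is a maximum of three affine functions. For DI-BMD one can take $L=1/2$.*

**Corollary 4.2 (Characterization of quadratic kernels).** *Let $n\ge2$, and let $\omega$ be a supercoercive Legendre kernel of class $C^3$ on $C$. With the standard weights, DI-BPPA converges to the optimal value on every convex problem with an interior minimizer, from every start, if and only if $\omega$ is quadratic. The same holds for DI-BMD with $\lambda L\le1$.*

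*Proof.* For a quadratic kernel, apply [4] in the metric $\nabla^2\omega$.

Conversely, the open set $\{\nabla^2\omega\succ0\}$ is nonempty by Sard's theorem, since $\nabla\omega(C)=\mathbb R^n$. If $\nabla^3\omega\ne0$ at one of its points, then Assumptions 1 and 3 hold there and Theorem 4.1 applies. Otherwise $\nabla^2\omega$ is constant on each component of this set. Each component is then closed in $C$, and so equals $C$. Thus $\omega$ is quadratic on $C$, and essential smoothness forces $C=\mathbb R^n$. ∎

The idea behind Theorem 4.1 is as follows. On a positively homogeneous objective, the weighted position $t_k^2u_k$ approximately follows Newton's equation without damping. The third derivative of the kernel feeds energy into a periodic orbit of that equation, while discretization removes energy. The orbit is hyperbolic, so a shooting argument can keep the iterates near it.

### 4.1 A Conservative Model

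Let $n_0,n_1,n_2\in\mathbb R^2$, indexed modulo $3$, have the origin in the interior of their convex hull. Put $\sigma(y)=\max_i\langle n_i,y\rangle$. The plane splits into three *sectors* on which $\sigma$ is linear, separated by three rays that we call *kinks*. Consider
$$y'=s,\qquad s'\in-\partial\sigma(y).\tag{10}$$

A solution is *regular* if it crosses kinks transversally and avoids the origin. We also allow it to start at the origin with velocity inside an open sector. Regular solutions are piecewise parabolic and conserve the energy $\sigma(y)+\frac12\|s\|^2$.

Put $B_\delta=\{(\xi,\eta):|\xi|\le\delta,\ |\eta|\le4\delta\}$. A curve *crosses* $B_\delta$ if it lies in $\{|\eta|<4\delta\}$ and joins $\{\xi<-\delta\}$ to $\{\xi>\delta\}$.

**Proposition 4.3 (A periodic orbit that gains energy).** *Let $T$ be as in Lemma 2.1. The vectors $n_i$ and a ray $\Lambda$ inside sector $0$ can be chosen so that the following hold.*

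(a) *System (10) has a regular periodic solution with energy $9/4$ and period in $(8,10)$. In each period it crosses $\Lambda$ once, transversally, and passes once from sector $i-1$ to sector $i$, at a point $y_i^\circ$. Moreover,*
$$\kappa:=-\tfrac12\sum_iT[n_i-n_{i-1},y_i^\circ,y_i^\circ]>0.$$

(b) *The states of energy $9/4$ with $y\in\Lambda$ have smooth local coordinates $(\xi,\eta)$, centered at this solution, in which the return map is*
$$(\xi,\eta)\mapsto(\lambda_1\xi,\lambda_2\eta)+O(\xi^2+\eta^2),\qquad\lambda_1<-7,\quad|\lambda_2|<1/7.$$

(c) *For every small $\delta>0$, there are a compact arc $\mathcal I$ of the circle $\|\varsigma\|^2=9/2$ and a continuous function $S\ge2/\delta$ on $\mathcal I$ with the following property. The solutions starting at $(0,\varsigma)$, $\varsigma\in\mathcal I$, are regular and meet $\Lambda$ transversally at time $S(\varsigma)$. Their states at that time form a curve crossing $B_\delta$.*

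The proof is given in Appendix A.

### 4.2 The Objectives and the Rescaled Recursion

Let $G>0$ be small. For DI-BPPA we take $F=G\,\sigma\circ\Pi$.

For DI-BMD we start from the Moreau envelope
$$\widehat f(z)=\min_{z'}\{G\sigma(z')+\tfrac{c_0}2\|z-z'\|^2\}\ge0.$$
Its gradient is $c_0$-Lipschitz. For fixed $c_0$, we have $\widehat f=G\sigma+O(G^2)$, and $\nabla\widehat f(z)\in G\,\partial\sigma(z')$ for some $z'=z+O(G)$.

To obtain global relative smoothness, put $U=D_\omega(\cdot,x^*)$. Choose $b>0$ so that $\{U\le4b\}$ is a compact set near which $\omega$ is $C^2$ with positive definite Hessian. Let $\psi$ be smooth and convex, with $\psi=0$ on $(-\infty,b]$ and $\psi'=1$ on $[2b,\infty)$. Let $\chi\ge0$ be a smooth cutoff equal to $1$ on $(-\infty,2b]$ and to $0$ on $[3b,\infty)$. Set
$$F=f=c_0\,\psi(U)+\chi(U)\,\widehat f\circ\Pi.$$

On $\{U>3b\}$, this is $c_0\omega$ plus an affine function. On $\{U<4b\}$ it is $C^{1,1}$, with Hessian $O(c_0+G)$ almost everywhere. That Hessian is positive semidefinite where $U<2b$, and is at least $c_0\nabla^2\omega-O(G)I$ elsewhere. Fixing $c_0$ small and then taking $G$ small therefore makes $f$ and $\frac12\omega-f$ convex. Near $x^*$ we have $f=\widehat f\circ\Pi$.

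In both cases $F\ge0=F(x^*)$. For the rest of this section, $u_k$ and $s_k$ denote the iterates of the planar recursion for $G\sigma$ or $\widehat f$. All the points $u_k,v_k$ that we use will lie near $0$, so they also describe DI on $F$.

Put $A_k=t_k^2$ and $y_k=A_ku_k$. Since $A_{k+1}-A_k=t_{k+1}$, equation (3) becomes, for both methods,
$$y_{k+1}=y_k+t_{k+1}s_{k+1},\qquad s_{k+1}=s_k-t_{k+1}Gp_{k+1}.$$
Here $p_k\in\partial\sigma(z_k)$, and $z_k=\nabla\widehat H(u_k)+O(G)$ when $u_k$ is near $0$. We place $(y_k,s_k)$ at time $\tau=A_k$ and interpolate linearly.

For a scale $\nu>0$, measure time in units of $\nu/G$ and set
$$\bar y_k=\frac{Gy_k}{\nu^2},\qquad\bar s_k=\frac{s_k}\nu,\qquad Y_k=\frac{GA_kz_k}{\nu^2},\qquad\mu_k=\frac{Gt_k}\nu.$$
Then
$$\bar y_{k+1}=\bar y_k+\mu_{k+1}\bar s_{k+1},\qquad\bar s_{k+1}=\bar s_k-\mu_{k+1}p_{k+1},\qquad p_k\in\partial\sigma(Y_k).\tag{11}$$

**Lemma 4.4 (Approximation).** *Consider a sequence of solutions of (11) on a bounded time interval, with $\max_k\mu_k\to0$ and $\max_k\|Y_k-\bar y_k\|\to0$. If the initial states converge to that of a regular solution of (10), then the interpolants converge uniformly to this solution.*

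*Proof.* The $p_k$ are bounded, so the interpolants are equi-Lipschitz. Every subsequential limit satisfies $y'=s$, and satisfies $s'=-n_i$ while $y$ is inside sector $i$. Since $y$ is $C^1$, it passes at once through any kink that it meets transversally. Likewise, it leaves the origin at once if its initial velocity lies in an open sector. It therefore agrees with the regular solution, arc by arc. ∎

By compactness, the convergence is uniform over compact families of regular solutions.

### 4.3 Energy Balance over One Lap

A *crossing* is a time $\tau$ with $y(\tau)\in\Lambda$. Its scale $\nu$ is defined by
$$G\sigma(y)+\tfrac12\|s\|^2=\tfrac94\nu^2.$$
Its *shape* $(\xi,\eta)$ is the coordinate pair of the state rescaled by $\nu$. We also put
$$r=\frac{\nu^2}{G\tau},\qquad q=\frac r\nu,\qquad\mu=\sqrt{G/r}.$$
These measure the size of $u_k$, the relative duration of a lap, and the rescaled step length.

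**Lemma 4.5 (One lap).** *There is $K\ge1$ such that, for every sufficiently small $\delta$, some $\delta_1\in(0,\delta/K]$ has the following property. Suppose a crossing satisfies $(\xi,\eta)\in B_\delta$, $q\le\delta$ and $r,\mu\le\delta_1$. Then the next crossing exists, is transversal, and satisfies*
$$|\xi^+-\lambda_1\xi|\le\delta,\qquad|\eta^+|\le\delta,\qquad q^+\le\delta,\tag{12}$$
$$\frac rK-K\mu\le\log\frac{\nu^+}\nu\le Kr-\frac\mu K,\qquad q\le\log\frac{\tau^+}\tau\le Kq.\tag{13}$$
*During the lap, $r/K\le\|u_k\|\le Kr$ and $F(x_k)\ge Gr/K$.*

*Proof.* Rescale by $\nu$, and consider the next ten units of time together with the adjacent grid points. There $\bar y_k$ and $\bar s_k$ are bounded. Since $\tau^{-1/2}=q\mu$, we also have
$$A_k=\tau(1+O(q)),\qquad\mu_k=\mu(1+O(q)),\qquad u_k=r(\tau/A_k)\bar y_k.$$
Taylor's formula gives
$$Y_k=\bar y_k+\tfrac r2\bigl(T[\bar y_k,\bar y_k,\cdot]+o(1)\bigr)+O(\mu^2),\tag{14}$$
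where $o(1)\to0$ as $\delta\to0$.

Between grid points, with $u=y/\tau$,
$$\frac d{d\tau}\bigl(\tau\nabla\widehat H(u)\bigr)=\nabla\widehat H(u)+\nabla^2\widehat H(u)(s_{k+1}-u)=s_{k+1}+O(r\nu+r^2).$$
As $r=q\nu$, it follows that
$$Y_{k+1}-Y_k=\mu_{k+1}\bigl(\bar s_{k+1}+O(r+\mu)\bigr).\tag{15}$$

By (14) and Lemma 4.4, the rescaled path tends to the periodic solution as $\delta\to0$. This gives the next crossing and the bounds on $\tau^+/\tau$ and $u_k$. The bound on $F(x_k)$ follows because $\sigma$ dominates a multiple of the norm and $G=\mu^2r$.

By (15) and transversality, $\langle n_i-n_{i-1},Y_k\rangle$ increases strictly near $y_i^\circ$. Hence $p_k$ changes only near the three points $y_i^\circ$. There it moves from $n_{i-1}$ to $n_i$, taking at most one intermediate value on the segment between them.

Put $\mathcal E_k=\frac12\|\bar s_k\|^2+\langle p_k,\bar y_k\rangle$. Equation (11) gives the exact identity
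$$\mathcal E_{k+1}-\mathcal E_k=\langle p_{k+1}-p_k,\bar y_k-Y_k\rangle+\langle p_{k+1}-p_k,Y_k\rangle-\tfrac12\mu_{k+1}^2\|p_{k+1}\|^2.$$
We sum each of the three terms over the lap.

- By (14), the first sum is $(\kappa+o(1))r+O(\mu^2)$.
- Since $p_k\in\partial\sigma(Y_k)$, we have $\langle p_{k+1}-p_k,Y_k\rangle\le0\le\langle p_{k+1}-p_k,Y_{k+1}\rangle$. By (15), the second sum is nonpositive and $O(\mu)$.
- The third sum lies between two negative constant multiples of $\mu$.

At either end of the lap, the interpolated energy differs from the adjacent $\mathcal E_k$ by $O(\mu^2)$, because $p_k=n_0$ there. The total change in energy is $\frac94((\nu^+/\nu)^2-1)$. Since $\kappa>0$, this proves (13).

Now fix $\delta$ and let $\delta_1\to0$. By Lemma 4.4, the new shape approaches the image of the old one under the return map, uniformly on $B_\delta$. Proposition 4.3(b) then gives the first two bounds in (12). Finally, $q=\nu/(G\tau)$ and (13) give $q^+\le qe^{\delta-q}\le\delta$. ∎

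### 4.4 Proof of Theorem 4.1

Fix $\delta$ and $\delta_1$ as in Lemma 4.5, and put $G=\exp(-36K^2/\varepsilon)$. We use the starting points
$$u_1=\nu\varsigma,\qquad(\varsigma,\nu)\in\mathcal P:=\mathcal I\times[G^{2/5},\varepsilon].$$
They satisfy $E_1=O(\varepsilon^2)$, which suffices after rescaling $\varepsilon$ by a constant. All statements below hold for sufficiently small $\varepsilon$.

**Reaching the orbit.** Rescale by the parameter $\nu$. The initial state is $(G\varsigma/\nu,\varsigma)$, at rescaled time $G/\nu\le G^{3/5}$. On bounded intervals of rescaled time we have $s_k=O(\nu)$, and hence $u_k=O(\nu)$ by (3). Therefore
$$\mu_k=O(\sqrt{G/\nu}),\qquad Y_k-\bar y_k=O(\nu+G/\nu).$$

Lemma 4.4 and Proposition 4.3(c) give a crossing near rescaled time $S(\varsigma)$, which we number $0$. By transversality it depends continuously on $(\varsigma,\nu)$. For each $\nu$, its shapes form a curve crossing $B_\delta$. Moreover, $\nu_0/\nu\to1$ and $q_0\to1/S(\varsigma)$ uniformly as $\varepsilon\to0$. So $q_0\le\delta$, and $r_0$ lies between two positive constant multiples of $\nu$.

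Define
$$\zeta_j=\bigl((-1)^j\xi_j,\ r_j\bigr),\qquad Q=[-\delta,\delta]\times[\sqrt G,\delta_1].$$
From here on, a subscript $j$ or $i$ refers to a crossing. While $\zeta_j\in Q$, the step length at that crossing satisfies $\mu\le G^{1/4}$, so Lemma 4.5 applies. It produces $\zeta_{j+1}$, continuously in the parameters. We shall use
$$\log\frac{r^+}r=2\log\frac{\nu^+}\nu-\log\frac{\tau^+}\tau.\tag{16}$$

**Behavior at the boundary of $Q$.** Suppose $\zeta_0,\dots,\zeta_{j-1}\in Q$.

(i) If $\zeta_j\in Q$ and $|\xi_j|=\delta$, then by (12) the first coordinate of $\zeta_{j+1}$ has the same sign as that of $\zeta_j$ and modulus at least $6\delta$.

(ii) If $\zeta_j\in Q$ and $r_j\le G^{3/8}$, then $\mu\ge G^{5/16}$. By (13) and (16), $r_{j+1}<r_j$.

(iii) Suppose $r_j\ge\delta_1$, and let $i<j$ be the first index with $r_{i+1}>r_i$. Then $r_i\le r_0=O(\varepsilon)$. By (13) and (16) we have $2Kr_i>q_i$, that is, $\nu_i>1/(2K)$. Since $\tau_j\ge\tau_i$,
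$$\nu_j^2\ge\nu_i^2\,r_j/r_i\ge c/\varepsilon.\tag{17}$$
If in addition $\zeta_j\in Q$, so that $r_j=\delta_1$, then
$$\log\frac{r_{j+1}}{r_j}\ge\frac{2\delta_1}K-2KG^{1/4}-\frac{K\delta_1}{\nu_j}>0.$$

Join successive points $\zeta_j$ by segments. By (i)–(iii) and convexity of $Q$, this polygon leaves $Q$ immediately after it first meets $\partial Q$. Its first point $\Theta(\varsigma,\nu)$ on $\partial Q$ is therefore continuous wherever it exists. When $|\xi_0|\ge\delta$, we extend $\Theta$ continuously by $\Theta=(\delta\operatorname{sign}\xi_0,r_0)$.

**The four sides of $\mathcal P$.** The two sides on which $\varsigma$ is an endpoint of $\mathcal I$ are mapped into opposite vertical sides of $Q$. On the side $\nu=G^{2/5}$, fact (ii) shows that $r_j$ decreases, so $\Theta$ avoids the top of $Q$.

On the side $\nu=\varepsilon$, we claim that
$$r_j\ge G^{1/4},\qquad\tau_j\le\tau_0e^{8K^2/\varepsilon}\tag{18}$$
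for every $j$ at which $\zeta_j$ is defined. Suppose this holds for all $i<j$. At these crossings $\mu\le G^{3/8}$, so (13) gives
$$1\ge\log\frac{\nu_{i+1}}{\nu_i}\ge\frac{r_i}{2K}\ge\frac{\nu_i}{2K^2}\log\frac{\tau_{i+1}}{\tau_i}.$$
Since $1-e^{-x}\ge x/2$ on $[0,1]$,
$$\frac1{\nu_i}-\frac1{\nu_{i+1}}\ge\frac1{4K^2}\log\frac{\tau_{i+1}}{\tau_i}.$$
Summing and using $\nu_0\ge\varepsilon/2$ gives the bound on $\tau_j$. As $\nu_j\ge\nu_0$, we also get $r_j\ge r_0e^{-8K^2/\varepsilon}\ge G^{1/4}$. This proves (18).

Every lap lasts at least $q\tau=\sqrt\tau/\mu\ge1$. So on this side $\Theta$ exists everywhere and avoids the bottom of $Q$.

**Proof of part (1).** Suppose $\Theta$ exists on all of $\mathcal P$. One side of $\mathcal P$ joins the vertical sides of $Q$ while avoiding the top, and the opposite side joins them while avoiding the bottom. Hence $\Theta|_{\partial\mathcal P}$ winds once around $\partial Q$. This is impossible for a continuous map from a rectangle into $\partial Q$.

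So for some parameter, $\zeta_j\in Q$ for all $j$. Lemma 4.5 then gives $F(x_k)\ge G^{3/2}/K$ for all large $k$.

**Proof of part (2).** The path $\Theta(\cdot,\varepsilon)$ must meet the top of $Q$. For the corresponding start, $r_j\ge\delta_1$ for some $j\ge1$. Let $N$ be an iteration in the lap ending at $\tau_j$. By (13), the values of $r$ and $\nu$ change by a bounded factor over this lap. Lemma 4.5 and (17) therefore give $\|x_N-x^*\|\ge c$ and $A_NF(x_N)\ge c/\varepsilon$, after reducing $c$.

Finally, $\tau_0=O(\varepsilon/G)$ and (18) give $N\le2\sqrt{\tau_j}\le e^{C_0/\varepsilon}$. ∎

**Remark 1.** For $n=2$, these objectives have local quadratic growth at $x^*$. Hence the energy threshold in [6, Theorem B.1] cannot be chosen independently of the objective. Theorem 3.1(2) gives such a uniform threshold for the $O(N^{-2})$ rate once $\alpha>3$.

## 5 Cycles under Arbitrary Momentum

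The nonconvergent start in Theorem 4.1 is found by shooting and may be exceptional. If the start need not be near $x^*$, failure occurs on an open set, and no choice of vanishing damping prevents it.

**Theorem 5.1 (Cycles).** *Let Assumptions 1 and 3 hold. Let $\beta_k\in(0,1]$ for $k\ge2$, with $\beta_k\to1$. There are a finite-valued polyhedral convex function $F$ with unique minimizer $x^*$ and a nonempty open subset of $C$ with the following property. From every start in this set, DI-BPPA reaches a periodic orbit that does not contain $x^*$ in finitely many steps.*

### 5.1 Strict Interpolation

Call a finite set of triples $(x,g,\phi)$ *strict* if any two of its members satisfy
$$\phi'>\phi+\langle g,x'-x\rangle\quad\text{when }x'\ne x,\qquad\phi'=\phi\quad\text{when }x'=x.$$
For a strict set and small $\rho>0$, the function
$$F=\max_{(x,g,\phi)}\bigl\{\phi+\langle g,\cdot-x\rangle+\rho\|\cdot-x\|_1\bigr\}\tag{19}$$
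satisfies $F(x)=\phi$ and $g\in\operatorname{int}\partial F(x)$ for every triple. Two operations preserve strictness.

- **(E1)** If $(x,g,\phi)$ is a member and $x$ maximizes $\langle e,\cdot\rangle$ among the points of the set, we may add $(x,g+te,\phi)$ for any $t\ge0$.
- **(E2)** If $\langle e,x\rangle>\langle e,x'\rangle$ for all points $x'$ of the set, we may add $(x,g+te,\phi)$ for any given $g$. First choose $\phi$ above the values at $x$ of all existing affine functions, and then take $t$ large.

**Lemma 5.2 (An undamped cycle).** *Under Assumptions 1 and 3, there are periodic sequences $x_j^\circ\in C\setminus\{x^*\}$ and $\phi_j^\circ$, and a number $\phi^*$, with the following properties. Put $u_j^\circ=\nabla\omega(x_j^\circ)$ and $g_j^\circ=-(u_j^\circ-2u_{j-1}^\circ+u_{j-2}^\circ)$.*

(a) *The triples $(x_j^\circ,g_j^\circ,\phi_j^\circ)$ and $(x^*,0,\phi^*)$ form a strict set.*

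(b) *For each $j$, some nonzero linear form attains its maximum over the points of this set at both $x_{j-1}^\circ$ and $x_j^\circ$.*

The proof is given in Appendix B.

### 5.2 Proof of Theorem 5.1

Start from the set in Lemma 5.2. For small $\epsilon>0$, adding the triples $(x_j^\circ,\ g_j^\circ-\epsilon(u_{j-1}^\circ-u_{j-2}^\circ),\ \phi_j^\circ)$ preserves strictness. Choose an even $m\ge6$ with $\beta_k\ge1-\epsilon$ for $k\ge m$, and set $u_k=u_k^\circ$ for $k\ge m-1$. Subdifferentials are convex, so (2) holds for $k\ge m$ with any $F$ obtained by (19) from a strict extension of this set.

We construct the earlier iterates backward. For $e\ne0$, any $u$ and any $x'\in C$, convexity and Fenchel's inequality give
$$\langle e,\nabla H(u+te)\rangle\ge\frac{H(u+te)-H(u)}t\ge\langle e,x'\rangle-O(1/t).$$
The set $C$ is open. So for large $t$, the left side exceeds the maximum of $\langle e,\cdot\rangle$ over any given finite subset of $C$.

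Let $e_m=e_{m-1}$ represent the form in Lemma 5.2(b) for $j=m$, and put $e_{j-2}=-e_j$. For $j=m,m-1,\dots,3$, add a triple $(x_j,g_j,\phi_j)$ as follows:

- for $j\in\{m,m-1\}$, take $g_j=g_j^\circ+te_j$ and use (E1);
- for smaller $j$, take $g_j=te_j$ and use (E2).

At each stage, define $u_{j-2}$ by the required recursion
$$g_j=\beta_{j-1}(u_{j-1}-u_{j-2})-(u_j-u_{j-1}).$$
Then $u_{j-2}$ is a fixed vector plus $te_{j-2}/\beta_{j-1}$. Take $t$ so large that $\langle e_{j-2},\cdot\rangle$ is strictly larger at $x_{j-2}=\nabla H(u_{j-2})$ than at every point constructed so far. This is the hypothesis of (E2) at stage $j-2$.

It remains to satisfy the initial condition $u_0=u_1$, which requires $g_2=u_1-u_2$. Since $m$ is even, $e_2=-e_3$. With the parameter $t$ of stage $3$,
$$g_2=\bigl(te_2-(u_3-u_2)\bigr)/\beta_2.$$
The value $\phi_3+t\langle e_3,x_2-x_3\rangle$ decreases in $t$, so $\phi_2$ can be chosen independently of $t\ge0$. For large $t$, the triple $(x_2,g_2,\phi_2)$ can therefore be added as in (E2).

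Define $F$ by (19). The constructed sequence satisfies (2) for all $k\ge1$, so it is the DI-BPPA sequence from $x_1$. Since $0\in\operatorname{int}\partial F(x^*)$, the minimizer is unique.

Now perturb $x_1$ slightly and keep all later points fixed. Only $g_2$ and $g_3$ change, and they remain in $\partial F(x_2)$ and $\partial F(x_3)$. Thus every start near $x_1$ produces the same iterates $x_2,x_3,\dots$ ∎

## 6 Conclusion

In dimension at least two, DI with the standard weights needs a safeguard or an additional hypothesis for every non-quadratic $C^3$ supercoercive Legendre kernel, even near an interior minimizer. The local failure is slow, taking $\exp(\Theta(1/\varepsilon))$ iterations from energy $\varepsilon^2$, so short experiments need not reveal it. Damping $\alpha>3$ removes the local failure, but DI-BPPA can still cycle from other starts.

We do not know whether the energy threshold of order $(\alpha-3)^2$ in Theorem 3.1 is sharp as $\alpha\downarrow3$. We also leave open whether Theorem 5.1 extends to DI-BMD.

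## Appendix A. Proof of Proposition 4.3

**The equilateral system.** Let $e_i$ be the unit vector at angle $2\pi i/3$, and let $e_i^\perp$ be its rotation by $\pi/2$. First take $n_i=e_i+e_{i+1}$, and let $\Lambda$ be the ray through $n_0$. Sector $i$ lies between $e_i$ and $e_{i+1}$, and $n_i-n_{i-1}=\sqrt3\,e_i^\perp$.

During a passage through sector $i$, the following quantities are constant:
$$a^2=\tfrac43\bigl(\langle e_i^\perp,s\rangle^2+\sqrt3\langle e_i^\perp,y\rangle\bigr),\qquad b^2=\tfrac43\bigl(\langle e_{i+1}^\perp,s\rangle^2-\sqrt3\langle e_{i+1}^\perp,y\rangle\bigr),$$
$$m=\tfrac2{\sqrt3}\langle e_i^\perp+e_{i+1}^\perp,s\rangle.$$
The sum $a^2+b^2+m^2$ is four times the energy, so it equals $9$. We work where $a,b,m>0$. On $\Lambda$ we have $a^2-b^2=2m\langle n_0,s\rangle$, so $(a,m)$ are smooth coordinates for the states there. Since $m>0$, the ray $\Lambda$ is crossed transversally.

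At time $t$ after entry through the ray of $e_i$,
$$\langle e_i^\perp,y\rangle=\tfrac{\sqrt3}4t(2a-t),\qquad\langle e_{i+1}^\perp,y\rangle=\tfrac{\sqrt3}4\bigl((t+m-a)^2-b^2\bigr).$$
If $b<a+m$, the solution passes transversally into sector $i+1$ at time $a+b-m$. The new constants are
$$(a^+,m^+)=(b,\ b-m),\qquad b=\sqrt{9-a^2-m^2}.\tag{20}$$
The fixed point $(2,1)$ gives a solution $y^0$ of period $9$. It meets the kinks at $\frac32e_i$, with velocity $\sqrt3\,e_i^\perp$.

**Hyperbolicity.** Put $\xi=a+m-3$ and $\eta=2a-m-3$. Then (20) becomes
$$\xi^+=-2\xi-2R,\qquad\eta^+=-\tfrac12\eta-R,\qquad R=\tfrac14\bigl((a-2)^2+(m-1)^2+(b-2)^2\bigr).$$
The return map consists of three passages, so its multipliers are $-8$ and $-1/8$.

On $B_\delta$ with $\delta\le1/5$, we have
$$(a-2)^2+(m-1)^2=\tfrac19(5\xi^2-2\xi\eta+2\eta^2)\le5\delta^2,$$
$$|b^2-4|\le\tfrac23|4\xi+\eta|+5\delta^2\le\tfrac{19}3\delta.$$
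Hence $b\ge1.65$, $|b-2|\le7\delta/4$ and $0\le R<\delta/2$. The conditions $a,m>0$ and $b<a+m$ also hold there.

Thus $|\eta^+|<3\delta$ on $B_\delta$, and $\xi=\pm\delta$ implies $\mp\xi^+>\delta$. Every curve crossing $B_\delta$ therefore has a subcurve whose image crosses $B_{3\delta/4}$.

**Solutions from the origin.** A passage starts at the origin exactly when its constants satisfy $a_0=b_0+m_0$. The constants of the next passage are then $(a,m)=(b_0,b_0-m_0)$. They satisfy
$$(2a-m)^2+a^2+(a-m)^2=9,$$
and every solution of this equation with $0<m<a$ arises in this way. With $\Sigma=\xi+3$, one branch is
$$\eta=\tfrac1{14}\Bigl(\Sigma+3\sqrt{126-3\Sigma^2}\Bigr)-3.$$
For $|\xi|\le0.3$, it satisfies $-0.75<\eta<-0.57$ and $0<m<a$. So it crosses $B_{1/5}$.

Consequently, for every $j$, some arc of initial velocities yields a curve crossing $B_\delta$ with $\delta=(3/4)^j/5$. By symmetry, we may choose the initial sector so that this happens in sector $0$.

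**Perturbing the triangle.** Let $M=\operatorname{diag}(\ell,1)$. Replace $n_i$ by $Mn_i$ and keep $\Lambda$ fixed. We use two facts: $\sum_ie_i^\perp=0$, and the matrix $\sum_ie_i^\perp e_i^\top$ is antisymmetric. They imply that the three equations
$$\langle Me_i^\perp,\ \tfrac32Me_i+d\rangle=0$$
sum to zero. So they have a unique solution $d$, which tends to $0$ as $\ell\to1$.

For $\ell$ near $1$, the curve $My^0+d$ is then a regular periodic solution of the new system. The same two facts remove $d$ from the sum defining $\kappa$, and give
$$\kappa=-\tfrac{9\sqrt3}8\sum_iT[Me_i^\perp,Me_i,Me_i]=\tfrac{27\sqrt3}{32}\,\Delta(\ell).$$
The symmetry $y\mapsto\nu^2y(\cdot/\nu)$, with $\nu$ near $1$, restores the energy $9/4$ and preserves the sign of $\kappa$. By (5), part (a) holds for values of $\ell$ arbitrarily close to $1$.

All crossings are transversal, so the return map is jointly smooth in the state and in $\ell$. Centering at the fixed point and diagonalizing gives (b). The coordinates depend continuously on $\ell$, and the remainder is uniform.

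Hence there is $\delta_0$, independent of $\ell$ near $1$, with the following property. For $\delta\le\delta_0$, any curve crossing $B_\delta$ has a subcurve whose image crosses $B_{\delta'}$ for all $\delta'\in[\delta/2,\delta]$.

Take $\delta_0$ of the form $(3/4)^j/5$. For $\ell=1$, solutions from the origin produce a curve crossing $B_{\delta_0}$. This involves finitely many transversal crossings and strict inequalities, so it persists for $\ell$ near $1$. Fix such an $\ell$ with $\Delta(\ell)>0$. Further returns give a curve crossing any smaller box after an arbitrarily long time, which proves (c). ∎

## Appendix B. Proof of Lemma 5.2

Let $\delta>0$ be small. The constants in $O(\cdot)$ below are absolute. Choose $\ell$ with $|\ell-1|\le\delta$ and $\Delta(\ell)>0$, and define
$$\gamma_0(t)=(\cos t,\sin t),\qquad\gamma(t)=\bigl(\ell(\cos t-\delta\cos2t),\ \sin t+\delta\sin2t\bigr).$$
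For $r>0$ put $X(t)=\nabla\widehat H(r\gamma(t))/r$. If $r$ is small, then $X-\gamma_0=O(\delta)$ in $C^2$.

Integrating the derivative of $\nabla^2\widehat H(r\gamma)[\gamma',\gamma']$ over a period gives
$$\mathcal G:=-\int_0^{2\pi}\langle\gamma'',X'\rangle\,dt=\frac r2\int_0^{2\pi}\nabla^3\widehat H(r\gamma)[\gamma',\gamma',\gamma']\,dt.$$
As $r\to0$, the last integral tends to $3\pi\delta\Delta(\ell)>0$. Fix $r$ so small that $0<\mathcal G\le\delta$.

We choose the period so that this gain balances the discretization loss. Put $P=\lceil4\pi^2/\mathcal G\rceil$ and $\mu=2\pi/P$. Then $\mu=O(\delta)$ and $\mathcal G=2\pi\mu(1+O(\delta))$. Define
$$\Gamma(t)=-\frac{\gamma(t)-2\gamma(t-\mu)+\gamma(t-2\mu)}{\mu^2}=-\gamma''(t-\mu)+O(\mu^2).$$
Then $\Gamma-\gamma_0=O(\delta)$ in $C^1$. Write $X_j=X(j\mu)$ and $\Gamma_j=\Gamma(j\mu)$.

For $\vartheta\in[0,1]$ and $t\in[j\mu,(j+1)\mu]$,
$$\Gamma((j+\vartheta)\mu)=-\gamma''(t)+\bigl((j+\vartheta-1)\mu-t\bigr)\gamma_0'(t)+O(\delta\mu).$$
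Pairing with $X'(t)$ and integrating gives
$$\sum_{j=0}^{P-1}\langle\Gamma((j+\vartheta)\mu),X_{j+1}-X_j\rangle=\mathcal G+2\pi\mu(\vartheta-\tfrac32)+O(\delta\mu)=2\pi\mu\bigl(\vartheta-\tfrac12+O(\delta)\bigr).$$
The sum is continuous in $\vartheta$, so it vanishes at some $\vartheta=\frac12+O(\delta)$. For this $\vartheta$, the recursion
$$\Phi_0=0,\qquad\Phi_{j+1}=\Phi_j+\langle\Gamma((j+\vartheta)\mu),X_{j+1}-X_j\rangle$$
defines a $P$-periodic sequence with $\Phi_j=O(\delta)$.

Take distinct indices modulo $P$, represented so that $\varphi=|i-j|\mu\le\pi$. Then
$$\Phi_i-\Phi_j-\langle\Gamma_j,X_i-X_j\rangle=\sum_{l=j}^{i-1}\langle\Gamma((l+\vartheta)\mu)-\Gamma_j,\ X_{l+1}-X_l\rangle,$$
where $\sum_{l=j}^{i-1}$ means $-\sum_{l=i}^{j-1}$ if $i<j$. Each summand equals
$$\bigl\langle\gamma_0((l+\tfrac12)\mu)-\gamma_0(j\mu),\ \gamma_0((l+1)\mu)-\gamma_0(l\mu)\bigr\rangle+O(\delta\mu\varphi).$$
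A chord of the circle is orthogonal to the radius through its midpoint, and the remaining terms telescope. Hence
$$\Phi_i-\Phi_j-\langle\Gamma_j,X_i-X_j\rangle=1-\cos\varphi+O(\delta\varphi^2)>0.$$
Also $\langle\Gamma_j,X_j\rangle=1+O(\delta)$. So the triples $(X_j,\Gamma_j,\Phi_j)$ and $(0,0,-\frac12)$ form a strict set.

Finally, set
$$u_j^\circ=u^*+rJ\gamma(j\mu),\quad x_j^\circ=\nabla H(u_j^\circ),\quad\phi_j^\circ=r^2\mu^2\Phi_j,\quad\phi^*=-\tfrac12r^2\mu^2.$$
Then $g_j^\circ=r\mu^2J\Gamma_j$ and $\Pi(x_j^\circ)=rX_j$. Each interpolation inequality is the planar one multiplied by $r^2\mu^2$, which proves (a).

The curve $X$ is $C^2$-close to the unit circle, so it is strictly convex and surrounds the origin. The line through $X_{j-1}$ and $X_j$ therefore has the origin and all the points $X_i$ on one side. Applying $J$ to its outer normal proves (b). ∎
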